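# How Few Missing Edges Certify Every Causal Effect? Sharp Bounds for Covariate Selection with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence tests can certify an adjustment set even when latent variables cannot be ruled out. Every such certificate rests on a missing edge. We ask how few missing edges suffice to certify all causal effects among $n$ time-ordered variables that follow $k$ baseline covariates. If the variables are in fact unconfounded, the number needed per variable is an inverse Ackermann function of $n$, which we determine to within one for $k\ge2$. Three suffice for more than $10^{25}$ variables, but no constant suffices for all $n$. With suitably placed latent confounders, two suffice for every $n$. For fixed $k$, the minimum total is $(2+2^{1-k}+o(1))n$ without latent variables and $(3/2+o(1))n$ with them. The densest graphs in which every effect can be certified therefore contain hidden confounding.

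## 1 Introduction

Longitudinal studies usually estimate the effect of each variable by adjusting for its observed past. This requires the absence of hidden confounding at every time point (Robins, 1986), which is normally assumed rather than checked.

For a single treatment and outcome, the data can sometimes supply the check. Entner et al. (2013) gave two rules that use a *witness* variable to certify either an adjustment set or a zero effect. Cheng et al. (2022) obtained a local method using witnesses adjacent to the treatment. Li et al. (2025) showed that searching the Markov blankets of the treatment and the outcome is both sound and complete. When neither rule applies, the effect cannot be determined from independence tests.

A witness must be nonadjacent to the outcome, so these methods return nothing on a complete graph. In many applications, however, almost every variable plausibly affects every later one, and exact zeros are scarce. This raises a question: *how close to complete can a causal graph be if every effect is to be certified?* The obvious design gives each treatment its own instrument, excluded from all later variables, and has about $n^2/2$ missing edges.

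We make the following contributions:

1. We prove that an unconfounded study with at most $r$ missing edges into each variable can be fully certified only up to an Ackermannian length. We give a construction at the same level of the Ackermann hierarchy.
2. We show that latent confounding removes this limit. The construction uses witnesses that are not adjacent to the treatment, as in Figure 1(c) of Li et al. (2025).
3. We determine the minimum total number of missing edges asymptotically, with and without latent variables.

For fixed $k\ge2$ and large $n$, the minima are as follows, where $\alpha_k$ is the inverse Ackermann function of Section 2.1.

| True graph | Maximum per variable | Total |
|---|---|---|
| No latent variables | $\alpha_k(n)$ or $\alpha_k(n)-1$ | $(2+2^{1-k})n+O(\log^2 n)$ |
| Latent variables allowed | $2$ | $\frac32n+O(\sqrt n)$ |

## 2 Preliminaries

### 2.1 Definitions and Notations

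**Graph.** We represent a causal DAG with latent variables by its latent projection. An edge $x\to y$ is a direct effect relative to the observed variables, and $x\leftrightarrow y$ is a latent common parent. A pair may have both edges. A *district* is a connected component of the bidirected edges. Every node is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its members.

A path is *open* given $Z$ if its non-colliders are outside $Z$ and each of its colliders has a descendant in $Z$. Two nodes are *m-separated* by $Z$ if no path between them is open. We assume positive densities and the Markov and faithfulness conditions, so conditional independence among observed variables coincides with m-separation.

**Markov Blanket.** For $y\notin W$, let
$$MB(y\mid W)=\{s\in W:\ s\not\perp\!\!\!\perp y\mid W\setminus\{s\}\}.$$
This is the blanket found by total conditioning (Pellet and Elisseeff, 2008).

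**Notations.** Write $[t]=\{1,\dots,t\}$, and let $f^{(m)}$ be the $m$-fold iterate of $f$. We use two versions of the Ackermann hierarchy:
$$A_1(x)=2x,\quad A_{r+1}(x)=A_r^{(x)}(1);\qquad F_0(t)=t+1,\quad F_{r+1}(t)=F_r^{(t+1)}(t+1).$$
Thus $A_2(x)=2^x$, $A_3(x)$ is a tower of $x$ twos, and $A_r(2)=4$. Both hierarchies are nondecreasing in the index and increasing in the argument. For $k\ge1$, put
$$\alpha_k(n)=\min\{r\ge2:\ A_r(k+2)\ge n\}.$$

### 2.2 Adjustment Set

A set $Z$ is *valid* for $(x,y)$ in a graph if $f(y\mid do(x))=\int f(y\mid x,z)f(z)\,dz$ in every model with that graph. By the adjustment criterion (Shpitser et al., 2010; Perković et al., 2018), this holds exactly when:

- **(A1)** $Z$ contains no descendant of a node other than $x$ on a directed path from $x$ to $y$;
- **(A2)** every path between $x$ and $y$ that is open given $Z$ is directed from $x$ to $y$.

The back-door criterion is sufficient: $Z$ contains no descendant of $x$ and blocks every path to $y$ that starts with an arrowhead at $x$ (Pearl, 2009).

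### 2.3 Problem Definition

A *study* is a graph on $[k+n]$, with $k\ge1$, whose directed edges all point from smaller to larger nodes. Nodes $1,\dots,k$ are *baseline covariates*, and the others are *study variables*. Bidirected edges are unrestricted. We abbreviate $MB(i)=MB(i\mid[i-1])$.

The analyst knows the time order and the conditional independencies. Two studies are *equivalent* if they have the same m-separations.

**Definition 1 (Decided pair).** A pair $j<i$ of study variables, with treatment $j$ and outcome $i$, is *decided* if at least one of the following holds:

- some set is valid for $(j,i)$ in every equivalent study;
- $j$ is an ancestor of $i$ in no equivalent study.

A study is *fully decided* if all such pairs are decided.

These cases correspond to scenarios $\mathcal S1$ and $\mathcal S2$ of Li et al. (2025), and an undecided pair corresponds to $\mathcal S3$. Here the tests may involve all variables, including those measured after the treatment.

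**Definition 2 (Exclusions).** The *exclusions* of a study variable $i$ are the earlier variables that do not affect it directly:
$$N(i)=[i-1]\setminus Pa(i).$$

**Definition 3 (Unconfounded study).** A study is *unconfounded* if no two study variables share a district. It is *latent-free* if it has no bidirected edge.

**Remark 1.** A study is unconfounded exactly when $[j-1]$ is valid for every pair $j<i$ of study variables (Appendix B.1). The analyst is never told that this holds. Equivalent studies always range over all latent structures.

**Task.** Minimize $\max_i|N(i)|$ and $\sum_i|N(i)|$ over fully decided studies.

## 3 Certifying All Causal Effects

All proofs are in Appendix B.

### 3.1 Theoretical Results for Unconfounded Studies

We begin with a rule that only compares Markov blankets.

**Theorem 1 (Blanket rule).** *Suppose that*
$$MB(j)\cup\{j\}\not\subseteq MB(i)\quad\text{for all study variables } j<i.\tag{1}$$
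*Then every equivalent study is unconfounded, so the study is fully decided. For a latent-free study, (1) is also necessary for being fully decided, and it is equivalent to*
$$N(i)\cap[j]\not\subseteq N(j)\quad\text{for all study variables } j<i.\tag{$\star$}$$

Condition $(\star)$ says that either $j$ is excluded from $i$, or some parent of $j$ is. That parent is the witness. One exclusion can therefore certify many edges into $i$.

The same exclusion also removes a parent of $i$, which makes the edges out of $i$ harder to certify. One may ask whether a bounded number of exclusions can be reused forever. The answer is no.

**Theorem 2 (Upper bound on the length).** *Consider any study with $|N(i)|\le r$ for all study variables. Let $e$ be the number of study variables that have a bidirected edge or are the treatment in an undecided pair. Then*
$$k+n\le F_r(k+e).$$
*If the study is unconfounded and fully decided, then $e\le k$, and for $r\ge2$ we have $n\le A_r(4k+4)$.*

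**Remark 2.** The obstruction is not specific to adjustment or to independence tests. Take any faithful linear Gaussian model on an unconfounded study that exceeds this length. The proof finds a pair whose total effect can be changed to any real number, in an equivalent study, without changing the observed distribution.

### 3.2 The Nested Exclusion Algorithm

We build latent-free studies by appending variables and specifying their exclusions. Algorithm 1 takes a set $p$ that all new variables will exclude, a pool $P$ of further witnesses, and a budget $d$.

> **Algorithm 1.** $\mathrm{Extend}(p,P,d)$
>
> 1. Append variables $c_0,\dots,c_d$ with $N(c_l)=p\cup\{c_0,\dots,c_{l-1}\}$.
> 2. If $d\ge1$, then for each $s\in P$ in turn:
>    - let $P'$ be all variables appended so far during this call, including its recursive calls;
>    - run $\mathrm{Extend}(p\cup\{s\},P',d-1)$.

Each witness in $P$ stays unused until its turn. At that point all variables created in the call become the next pool.

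**Theorem 3 (Matching construction).** *For $r\ge2$, $\mathrm{Extend}(\emptyset,[k],r)$ produces a fully decided latent-free study with $|N(i)|\le r$ and $n\ge A_r(k+2)$. Its initial segments are also fully decided.*

**Example 1.** For $k=1$ and $r=2$, the variables $2,\dots,9$ receive the exclusions
$$\emptyset,\ \{2\},\ \{2,3\},\ \{1\},\ \{1,5\},\ \{1,2\},\ \{1,3\},\ \{1,4\}.$$
For the outcome $9$, the witness $1$ certifies the edges from $2$ and $3$. The witness $4$ certifies those from $5,\dots,8$.

**Corollary 1.** *Let $n>3k+2$, and let $r^*$ be the minimum of $\max_i|N(i)|$ over fully decided unconfounded studies. Then*
$$\alpha_k(n)-1\le r^*\le\alpha_k(n)\qquad(k\ge2).$$
*For $k=1$, the lower bound is $\alpha_1(n)-2$. The same bounds hold for latent-free studies.*

Theorems 2 and 3 also give the number of baseline covariates needed for a fixed budget. It is $\Theta(\log n)$ for $r=2$ and $\Theta(\log^*n)$ for $r=3$.

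Although the maximum number of exclusions must grow, the average can stay bounded.

**Theorem 4 (Minimum total without latent variables).** *For $n\ge2$, the minimum $T_0$ of $\sum_i|N(i)|$ over fully decided latent-free studies satisfies*
$$(2+2^{1-k})n-4k-12\ \le\ T_0\ \le\ (2+2^{1-k})n+\lceil\log_2n\rceil^2.$$

### 3.3 Theoretical Results for Confounded Studies

Let $a$ be a baseline covariate. Name the study variables, in order, $b,u_1,v_1,u_2,v_2,\dots$, stopping after $n$ of them. The *paired study* has exactly the bidirected edges $u_t\leftrightarrow v_t$ and the exclusions
$$N(b)=\emptyset,\qquad N(u_t)=\{b\},\qquad N(v_t)=\{a,u_t\}.$$

**Theorem 5 (Two exclusions suffice).** *The paired study is fully decided for all $k\ge1$ and all $n$.*

**Example 2.** Consider the edge $v_1\to v_2$. The only node nonadjacent to $v_2$ is $a$, which is also nonadjacent to $v_1$. It still serves as a witness, through the collider path $a\to u_1\leftrightarrow v_1$. The latent variable thus lets $v_1$ exclude $a$ without using it up.

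The paired study is asymptotically the densest fully decided study.

**Theorem 6 (Minimum total with latent variables).** *The minimum $T$ of $\sum_i|N(i)|$ over all fully decided studies satisfies*
$$\tfrac32n-18\lceil2\sqrt n\,\rceil-\tfrac k2\ \le\ T\ \le\ \tfrac32(n-1).$$
*In particular, for fixed $k$ and large $n$, the minimum of $\max_i|N(i)|$ is exactly two.*

## 4 Numerical Examples

The table bounds the greatest length $n$ of a fully decided unconfounded study. The entries are evaluations of Theorem 2 and of recursion (4) in Appendix B.3, not simulations.

| | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|
| $k=1$ | 3 to 5 | 8 to 37 | at least 82, finite |
| $k=2$ | 4 to 8 | 18 to 220 | at least $5\cdot2^{82}+80$, finite |

## 5 Limitations and Future Work

The results concern an independence oracle. Faithfulness alone gives no uniform finite-sample guarantee (Robins et al., 2003), and we have not studied how strong the witnesses in our constructions can be made.

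The constructions use the known time order and carefully placed exclusions, so they describe the best case. The impossibility results hold for every placement, and also when the order is unknown.

The lower bound in Theorem 6 concerns effects decided by adjustment or by non-ancestry. We do not know whether more general identification formulas lower the constant $3/2$. The gap of one in Corollary 1 also remains open.

## 6 Conclusion

A linear number of missing edges can certify quadratically many causal effects. Without confounding, the largest number of exclusions per variable must grow at the inverse Ackermann rate. With confounding it can stay at two, and the optimal average is three halves.

## Appendix A. Related Work

**Criteria for a Given Graph.** Zhang (2008) introduced visible edges, which characterize when a directed edge of a maximal ancestral graph excludes a latent common parent. Perković et al. (2018) characterized adjustment in equivalence classes, and Andrews et al. (2020) treated discovery with temporal knowledge. Van der Zander et al. (2019) examined the availability of adjustment sets by simulation and noted that complete graphs have no visible edges. Theorem 1 is a simple consequence of these ideas and of the blanket formula of Richardson (2003). To our knowledge, the extremal problem addressed by Theorems 2–6 has not been studied.

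**Data-Driven Certification.** Liu et al. (2026) extended the local rules of Li et al. (2025) beyond pretreatment covariates. Huber and Kueck (2022) developed tests of the witness condition, and Huber et al. (2024) extended them to mediation and dynamic treatments. These works test a given effect and do not minimize the number of exclusions.

**Combinatorial Tools.** The token argument in Lemma 4 adapts the standard analysis of hydra games and controlled bad sequences (Kirby and Paris, 1982; Figueira et al., 2011). Ackermannian growth arises in a similar way for regressive Ramsey numbers (Kanamori and McAloon, 1987).

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Call $W$ a *past* of $y$ if $y\notin W$, the set $W\cup\{y\}$ is ancestral, and $y$ has no child in $W$. In every study, $[i-1]$ is a past of $i$.

**Lemma 1** (cf. Richardson, 2003). *Let $W$ be a past of $y$, and let $D$ be the district of $y$ in the subgraph on $W\cup\{y\}$. Then $MB(y\mid W)=(D\cup Pa(D))\setminus\{y\}$. Consequently, if $x\in D\cap W$ has a past $W'\subseteq W$, then*
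$$MB(x\mid W')\cup\{x\}\subseteq MB(y\mid W).$$

*Proof.* Every node of an open path is an ancestor of an endpoint or of the conditioning set. So a path from $s$ to $y$ that is open given $W\setminus\{s\}$ lies in $W\cup\{y\}$. A path there is open exactly when all its interior nodes are colliders, and its last edge necessarily points into $y$. Such a path exists exactly when $s\in D\cup Pa(D)$. For the consequence, $D$ contains the district of $x$ in the subgraph on $W'\cup\{x\}$. ∎

**Lemma 2.** *If $W$ is a past of $x$ and the district of $x$ in the whole graph lies in $W\cup\{x\}$, then $W$ is valid for $(x,y)$ for every $y\notin W\cup\{x\}$.*

*Proof.* The set $W$ contains no descendant of $x$. Suppose a back-door path is open given $W$, and let $v$ be its first node outside $W\cup\{x\}$. The nodes strictly between $x$ and $v$ are colliders. Hence the edges before the one reaching $v$ are bidirected, and that edge has an arrowhead at the predecessor of $v$. It is also bidirected, because $W\cup\{x\}$ is ancestral. So $v$ is in the district of $x$, a contradiction. ∎

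By Lemma 2, $[j-1]$ is valid for every pair $j<i$ in an unconfounded study. Any other study has two study variables $j<i$ joined by a bidirected path with interior in $[k]$. That path is open given $[j-1]$, which proves Remark 1.

The next lemma is a case of the known fact that an edge without a witness can hide a confounder (Zhang, 2008; see also Evans, 2016).

**Lemma 3.** *Let $j<i$ be study variables. If $j$ has no bidirected edge and $N(i)\cap[j]\subseteq N(j)$, then $(j,i)$ is undecided.*

*Proof.* The hypothesis says that $Pa(j)\cup\{j\}\subseteq Pa(i)$. Replace each bidirected edge by an explicit latent parent to obtain a DAG $D$. Let $D^+$ be $D$ with a further latent parent $U$ of $j$ and $i$.

Take a Gaussian distribution faithful to $D^+$ (Spirtes et al., 2000). With $pa$ denoting parents in $D$, integrating out $U$ gives
$$\int f(u)f(x_j\mid pa_j,u)f(x_i\mid pa_i,u)\,du=q(x_j\mid pa_j)\,q(x_i\mid x_j,pa_j,pa_i).$$
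The last factor conditions only on parents of $i$. So the margin factorizes according to $D$, and every separation of observed nodes in $D$ holds in $D^+$. The converse holds because $D$ is a subgraph of $D^+$.

Adding $j\leftrightarrow i$ therefore gives an equivalent study. In it, $j$ is a parent of $i$ and no set satisfies (A2). ∎

*Proof of Theorem 1.* Equivalent studies have the same blankets. If one of them is not unconfounded, it has study variables $j<i$ joined by a bidirected path with interior in $[k]$. Lemma 1 gives $MB(j)\cup\{j\}\subseteq MB(i)$, contradicting (1). So all of them are unconfounded, and $[j-1]$ decides $(j,i)$.

In a latent-free study, $MB(i)=Pa(i)$, so (1) is $(\star)$. Its necessity is Lemma 3. ∎

### B.2 Proof of Theorem 2

**Lemma 4.** *Let $I$ contain all but $e$ of the indices $k+1,\dots,k+n$. Suppose that the sets $N(i)\subseteq[i-1]$, $i\in I$, have size at most $r$ and satisfy $(\star)$ for all $j<i$ in $I$. Then $k+n\le F_r(k+e)$.*

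*Proof.* **Prefixes.** A *prefix* of a set consists of its $m$ smallest elements, for some $m\ge0$. Let $\tau(p)$ be the first $j\in I$ for which $p$ is a prefix of $N(j)$. For $i\in I$, two facts hold.

(a) $\tau(N(i))=i$. Otherwise $N(i)\subseteq N(j)$ for some $j<i$ in $I$, contradicting $(\star)$.

(b) If $p\cup\{s\}$ is a prefix of $N(i)$ with $s>\max p$, then $s\le\tau(p)$. Here $\max\emptyset=0$. To see this, put $j=\tau(p)\le i$. If $j=i$, then $s<j$. If $j<i$ and $s>j$, then $N(i)\cap[j]\subseteq p\subseteq N(j)$, contradicting $(\star)$.

**Tokens.** At time $k$, place one token of rank $r$ labelled $\emptyset$, and $e$ unlabelled tokens of rank $0$. At a later time $i\notin I$, remove an unlabelled token.

At a time $i\in I$, process the prefixes $p$ with $\tau(p)=i$, shortest first. Remove the token labelled $p$, which has rank $d=r-|p|$. If $d\ge1$, add a token of rank $d-1$ labelled $p\cup\{s\}$ for each $s$ with $\max p<s\le i$.

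By (b), each token is present when it is needed. By (a), at least one token is removed at every time.

**Potential.** For $a<b$,
$$F_b(F_a(t))\ge F_b(t+1)\ge F_{b-1}(F_b(t))\ge F_a(F_b(t)).\tag{2}$$
For a multiset $C$ of ranks, let $F_C$ be the composition of the corresponding functions, with smaller ranks applied first.

Suppose $C'$ arises from $C$ by removing one rank $d$ and, if $d\ge1$, adding at most $t+1$ copies of $d-1$. We claim that
$$F_{C'}(t+1)\le F_C(t).\tag{3}$$
For $d=0$ this is an equality. For $d\ge1$, write $F_C=K\circ F_d\circ H$, where $H$ collects the ranks below $d$. Then $F_{C'}\le K\circ F_{d-1}^{(t+1)}\circ H$.

If there are no ranks below $d$, then (3) follows from the definition of $F_d$. Otherwise $u=H(t)\ge t+1$, and repeated use of (2) gives $H(t+1)\le H(F_{d-1}(t))\le F_{d-1}(u)$. Hence
$$F_{d-1}^{(t+1)}(H(t+1))\le F_{d-1}^{(t+2)}(u)\le F_{d-1}^{(u+1)}(u+1)=F_d(u),$$
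which proves (3).

Since $F_C(t)\le F_C(t+1)$, inequality (3) also holds across several removals made at time $t+1$. Let $C_t$ be the multiset of ranks after time $t$. Then $F_{C_t}(t)$ is nonincreasing, so
$$k+n\le F_{C_{k+n}}(k+n)\le F_{C_k}(k)=F_r(k+e).\qquad∎$$

*Proof of Theorem 2.* Let $I$ be the study variables not counted by $e$. By Lemma 3, they satisfy $(\star)$, and Lemma 4 gives the first claim.

In an unconfounded study, each study variable with a bidirected edge shares its district with a baseline covariate. These districts are distinct, so there are at most $k$ such variables.

It remains to compare the hierarchies. Put $h(t)=2t+4$. We show that $h\circ F_r\le A_r\circ h$ for $r\ge2$. Since $F_1(t)=2t+2$ and $F_2(t)=2^{t+1}(t+3)-2$,
$$h(F_2(t))=2^{t+2}(t+3)\le2^{2t+4}.$$
Inductively,
$$h(F_{r+1}(t))\le A_r^{(t+1)}(2t+6)\le A_r^{(t+1)}(A_{r+1}(t+3))=A_{r+1}(2t+4).$$
Taking $t=2k$ gives $n\le A_r(4k+4)$. ∎

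*Proof of Remark 2.* Lemma 4, applied to the study variables without bidirected edges, yields a pair as in Lemma 3. Write the equation of $j$ as $X_j=\beta^\top X_{Pa(j)}+\varepsilon_j$. Add the identically zero term
$$\delta\,(X_j-\beta^\top X_{Pa(j)}-\varepsilon_j)$$
to the equation of $i$. All observed variables in this term are already parents of $i$. The private errors become $(\varepsilon_j,\varepsilon_i-\delta\varepsilon_j)$, a nondegenerate Gaussian pair, which one latent parent and independent noises can generate. The new graph is equivalent by the proof of Lemma 3. The observed distribution is unchanged, and the total effect of $j$ on $i$ increases by $\delta$. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Suppose the variables constructed so far satisfy $(\star)$. Call a set $p$ of existing nodes *free* if $p\cap[j]\not\subseteq N(j)$ for every existing study variable $j$. Define
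$$b_0(m)=1,\qquad G_d(x)=x+b_d(x),\qquad b_d(m)=G_{d-1}^{(m)}(d+1)\quad(d\ge1).\tag{4}$$

**Lemma 5.** *Let $p$ be free, and let $P$ be a set of $m$ existing nodes disjoint from $p$. Then $\mathrm{Extend}(p,P,d)$ preserves $(\star)$ and appends $b_d(m)$ variables. Each has at most $|p|+d$ exclusions, all in $p\cup P$ or among the new variables.*

*Proof.* We use induction on $d$. In Step 1, $(\star)$ holds against old variables because $p$ is free. It holds among the $c_l$ because each excludes the earlier ones. This settles $d=0$.

When $s\in P$ is reached in Step 2, the set $p\cup\{s\}$ is free. For old $j$, this follows from the freeness of $p$ at the start of the call. For new $j$, we have $s\in[j]\setminus N(j)$, because the new variables so far exclude only members of $p$, previously processed members of $P$, and new variables.

The induction hypothesis therefore applies to the recursive call. It raises the number of new variables from $x$ to $G_{d-1}(x)$, and the claims about exclusions follow. ∎

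*Proof of Theorem 3.* The empty set is free before any study variable exists. By Lemma 5 and Theorem 1, the output and its initial segments are fully decided, and $n=b_r(k)$.

From (4), $b_1(m)=m+2$ and $b_2(m)=5\cdot2^m-2\ge A_2(m+2)$ for $m\ge1$. For $d\ge3$, induction gives $G_{d-1}\ge A_{d-1}$ on the positive integers. Also $d+1\ge4=A_d(2)$. Hence
$$b_d(m)\ge A_{d-1}^{(m)}(A_d(2))=A_d(m+2).\qquad∎$$

*Proof of Corollary 1.* Theorem 3 gives the upper bound. Since $F_1(2k)-k=3k+2<n$, Theorem 2 gives $r^*\ge2$, and then $n\le A_{r^*}(4k+4)$.

For $k,r\ge2$, we have $4k+4\le A_3(k+1)\le A_{r+1}(k+1)$. Applying $A_r$ gives $A_r(4k+4)\le A_{r+1}(k+2)$, so $\alpha_k(n)\le r^*+1$. For $k=1$, use $A_r(8)\le A_{r+1}(4)=A_{r+2}(3)$. ∎

### B.4 Proof of Theorem 4

By Theorem 1, we minimize over sequences satisfying $(\star)$.

**Upper bound.** Start with $t=\lceil\log_2n\rceil$ study variables, each excluding exactly the earlier study variables. The set $\{1\}$ is then free. Run $\mathrm{Extend}(\{1\},P,2)$ with these $t$ variables as $P$. It produces $b_2(t)\ge n$ variables with at most three exclusions each. Keep the first $h=\lceil2^{1-k}n\rceil$ of them.

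For $s=2,\dots,k$ in turn, no variable yet excludes $s$, so $\{s\}$ is free. Run $\mathrm{Extend}(\{s\},P,1)$ with all current study variables as $P$. This more than doubles their number, and each new variable has at most two exclusions.

We end with at least $2^{k-1}h\ge n$ study variables. The first $n$ have at most $\binom t2+2n+h$ exclusions in total, which gives the bound.

**Lower bound.** By $(\star)$, the sets $N(i)$ are distinct, and $N(i)$ meets $[k+1]$ whenever $i\ge k+2$. So at most one set is empty and at most $k+1$ are singletons. Let $H$ be the number of sets of size at least three.

For $s\in[k+1]$, let $t(s)$ be the first $i\ge k+2$ with $s\in N(i)$, or $k+n+1$ if there is none. Sort these values as $k+2=t_0\le\dots\le t_k$, and put $t_{k+1}=k+n+1$.

Suppose $i\ge k+2$, $|N(i)|\le2$ and $\min N(i)=s$. Then $i\ge t(s)$. Also $N(i)\subseteq[t(s)]$, since otherwise $i>t(s)$ and $N(i)\cap[t(s)]=\{s\}\subseteq N(t(s))$. There are therefore at most $t(s)$ such sets for each $s$. Counting the indices below $t_{a+1}$ gives
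$$t_{a+1}\le\sigma_a:=k+2+H+t_0+\dots+t_a\qquad(0\le a\le k).$$
Thus $\sigma_{a+1}\le2\sigma_a$, and $n\le\sigma_k\le2^{k-1}\sigma_1$. With $w=t_1-k-2$, this reads
$$H+w\ge2^{1-k}n-3k-6.\tag{5}$$

For the $w$ indices $k+2\le i<t_1$, the set $N(i)$ meets $[k+1]$ in one and the same element $s_0$. By induction on $i$,
$$N(i)=\{s_0\}\cup\{k+2,\dots,i-1\}.$$
Indeed, if $j$ were the least element of $\{k+2,\dots,i-1\}$ missing from $N(i)$, then $N(i)\cap[j]=N(j)$. These sets have sizes $1,\dots,w$, so at least $w-3$ sets have size at least four. Hence
$$\sum_i|N(i)|\ge2n-(k+3)+H+(w-3),$$
and (5) completes the proof. ∎

### B.5 Proof of Theorem 5

Call $\{b\}$ group $0$ and $\{u_t,v_t\}$ group $t$. The last group may lack its $v_t$. Let $W_t$ be the set of nodes before group $t$. In the paired study, Lemma 1 gives
$$a\in MB(b),\quad MB(u_t\mid W_t)=W_t\setminus\{b\},\quad MB(v_t\mid W_t)=W_t\setminus\{a\},\quad u_t\in MB(v_t).\tag{6}$$
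These are statements about m-separation, so they hold in any equivalent study $G'$. We now work in $G'$.

**Step 1: $u_t$ is not an ancestor of $v_t$.** By (6), some path from $a$ to $u_t$ is open given $W_t\setminus\{a\}$. It lies in $W_t\cup\{u_t\}$. An edge $u_t\to v_t$ would extend it to an open path to $v_t$, contradicting (6). The two nodes are consecutive, so no longer directed path exists.

It follows that $W_t$ is a past of both nodes. Moreover, $u_t\in MB(v_t)$ and $u_t$ has no child in $W_t\cup\{v_t\}$. By Lemma 1, $u_t$ and $v_t$ share a district in the subgraph on $W_t\cup\{u_t,v_t\}$.

**Step 2: no district meets two groups.** Suppose a bidirected path joins two different groups, and let $t\ge1$ be the latest group it meets. One endpoint $x$ lies in a group $s<t$. Follow the path from $x$ to its first node $y$ in group $t$.

The district of $y$ in the subgraph on $W_t\cup\{y\}$ contains $x$. By Step 1, it contains all of group $s$. Lemma 1 shows that $MB(y\mid W_t)$ contains $MB(b)\cup\{b\}$ if $s=0$, and contains $MB(u_s\mid W_s)\cup MB(v_s\mid W_s)$ if $s\ge1$. In either case it contains both $a$ and $b$, contradicting (6).

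**Step 3: all pairs are decided.** Step 1 decides $(u_t,v_t)$. For a treatment $x$ in group $t$, let $Z$ consist of $W_t$ and the other member of the group, if any. By Step 1, $Z$ is a past of $x$. By Step 2, the district of $x$ lies in $Z\cup\{x\}$. Lemma 2 makes $Z$ valid for every outcome in a later group, and $Z$ does not depend on $G'$. ∎

### B.6 Proof of Theorem 6

The paired study gives the upper bound. For the lower bound we quote two results.

First, every study has an equivalent maximal ancestral graph (MAG). The MAG has at most one edge per pair, keeps all directed edges, and has the same ancestor relation (Richardson and Spirtes, 2002). It is therefore an equivalent study with no more exclusions.

Second, an edge $x\to y$ of a MAG is *visible* if some node $s$ nonadjacent to $y$ starts a path
$$s\ *\!\!\to c_m\leftrightarrow\cdots\leftrightarrow c_0=x,\qquad m\ge0,\tag{7}$$
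on which every $c_l$ is a parent of $y$. Here $*\!\!\to$ stands for $\to$ or $\leftrightarrow$.

**Lemma 6** (Zhang, 2008, Lemma 10). *If an edge $x\to y$ of a MAG is not visible, then some DAG with that MAG gives $x$ and $y$ a common latent parent.*

Such a DAG respects the time order and has no valid set for $(x,y)$. So in a fully decided MAG, every directed edge between study variables is visible.

**Lemma 7.** *Suppose $x\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_m$ is a path with $m\ge1$, the node $c_m$ is a descendant of $x$, and each $c_l$ has a directed path to $y$ that avoids $x$. Then no set is valid for $(x,y)$.*

*Proof.* Let $Z$ satisfy (A1). Then $c_m$ has no descendant in $Z$. Let $c_l$ be the first of $c_1,\dots,c_m$ with no descendant in $Z$. Its directed path to $y$ avoids $x$ and $Z$. It also avoids $c_1,\dots,c_{l-1}$, which do have descendants in $Z$. So $x\leftrightarrow\cdots\leftrightarrow c_l\to\cdots\to y$ is an open path that violates (A2). ∎

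*Proof of the lower bound.* Take a fully decided MAG with at most $3n/2$ exclusions. Put $\Delta=\lceil2\sqrt n\,\rceil$. We may assume $n>9\Delta$, since the bound is otherwise negative.

Call $\{j,i\}$ a *null pair* if $j\in N(i)$. A pair that contains a study variable is null exactly when it is nonadjacent or joined by a bidirected edge. Call a node *heavy* if it lies in more than $\Delta$ null pairs, and *light* otherwise. There are at most $3n/\Delta<\Delta$ heavy nodes.

Suppose two light study variables have more than $2\Delta$ nodes between them. One of those nodes forms a null pair with neither, so the earlier variable is an ancestor of the later one.

Choose a light node $x$ among the first $\Delta$ study variables, and a light node $z$ among the last $\Delta$. Let $Q$ consist of the baseline covariates, the heavy nodes, and the first and last $4\Delta$ study variables. Then $|Q|\le k+9\Delta$, and every node outside $Q$ is a descendant of $x$ and an ancestor of $z$.

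**Claim 1.** *Every $y\notin Q$ forms a null pair with a node of $Q$.*

If $x$ is not a parent of $y$, use $x$. Otherwise, take a path (7) for $x\to y$. Then $\{s,y\}$ is a null pair, and it suffices to show that $s\in Q$.

Suppose not, so that $s$ is a proper descendant of $x$ and an ancestor of $z$. If $s\to c_m$, then $c_m$ is a proper descendant of $x$, and $m\ge1$. If $s\leftrightarrow c_m$, extend the bidirected path by $c_{m+1}=s$. Either way, we have a bidirected path from $x$ to a proper descendant of $x$.

Each node of this path other than $x$ is a parent of $y$ or is $s$. Both $y$ and $s$ come after $x$ and are ancestors of $z$, so each such node has a directed path to $z$ avoiding $x$. By Lemma 7, no set is valid for $(x,z)$. Since $x$ is an ancestor of $z$, this pair is undecided, a contradiction.

**Claim 2.** *At most $|Q|$ nodes outside $Q$ lie in exactly one null pair.*

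Let $y$ be such a node. By Claim 1, its partner $s(y)$ lies in $Q$. The node $y$ has a parent among the study variables, and that edge is visible. So some node is nonadjacent to $y$, and it must be $s(y)$. It follows that $y$ has no bidirected edge.

Suppose two such nodes $y<y'$ have the same partner $s$. Then $\{y,y'\}$ is not null, so $y\to y'$ is an edge. It is visible, and its path (7) must start at $s$. As $y$ has no bidirected edge, that path is $s\to y$. But $s$ and $y$ are nonadjacent. Hence the partners are distinct, which proves the claim.

**Counting.** Give each null pair unit weight, shared equally among its endpoints outside $Q$. By Claim 1, every node outside $Q$ receives at least $1$. By Claim 2, all but $|Q|$ of them receive at least $3/2$. Therefore
$$\sum_i|N(i)|\ge\tfrac32(n-9\Delta)-\tfrac12(k+9\Delta)=\tfrac32n-18\Delta-\tfrac k2.$$
For fixed $k$ and large $n$ this exceeds $n$, so some variable has at least two exclusions. Theorem 5 shows that two suffice. ∎
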